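\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SIM}{\textsc{SelfInfMax}\xspace}
\newcommand{\CIM}{\textsc{CompInfMax}\xspace}

\begin{document}

\title{\bf Beyond Submodularity:\\ The Approximability of Influence Maximization\\ with Complementary Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Comparative Independent Cascade (Com-IC) model of Lu, Chen and Lakshmanan describes the spread of two interacting items through four adoption probabilities.
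Its two seed selection problems for complementary items, \SIM and \CIM, have been known to admit constant-factor approximations only where the objective is submodular.
Elsewhere the best guarantee has been data-dependent.
We determine, for every choice of complementary adoption probabilities, whether a constant factor is achievable.
For \SIM the answer differs from submodularity.
On a three-dimensional family of non-submodular parameters, we obtain the ratio $(1-\lambda)(1-1/e-\epsilon)$ on all graphs, where $\lambda<1$ is an explicit function of the parameters, and we prove that the ratio $1-\lambda+\epsilon$ is NP-hard.
At $\lambda=1$ every constant ratio is NP-hard.
For all remaining non-submodular parameters of either problem, approximation within a factor $n^{1-\epsilon}$ is NP-hard on $n$-node graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A viral marketing campaign gives a product to a few users and relies on word of mouth to reach the others.
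Choosing those users is the \emph{influence maximization} problem~\cite{kkt}.
For a single product under the Independent Cascade (IC) model the expected spread is submodular, and greedy selection achieves the ratio $1-1/e-\epsilon$.
Products often come in complementary pairs, however, and then two seeds can be worth more together than apart.

Lu, Chen and Lakshmanan~\cite{lcl} introduced the Com-IC model to study such pairs.
A user who hears of item $\A$ adopts it with probability $q_{\A|\emptyset}$, or with probability $q_{\A|\B}$ if she has adopted item $\B$. The parameters $q_{\B|\emptyset}$ and $q_{\B|\A}$ are defined likewise.
In \SIM one chooses $\A$-seeds to spread $\A$, and in \CIM one chooses $\B$-seeds to help $\A$.
Lu et al.\ obtained the ratio $1-1/e-\epsilon$ for special parameters at which the objective is submodular.
For the others they gave the \emph{Sandwich Approximation}, whose ratio depends on the instance and comes with no a priori lower bound.

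Chen and Zhang~\cite{cz} then found all submodular parameters, which form a set of measure zero.
Their theorem shows where the usual analysis of the greedy algorithm applies.
It leaves open whether a good algorithm exists anywhere else.

We answer this question for all complementary parameters.
There is exactly one further region in which \SIM has a constant-factor approximation, unless $\mathrm{NP}=\mathrm{RP}$:
\[
q_{\A|\B}=1
\qquad\text{and}\qquad
\lambda:=\frac{q_{\B|\emptyset}\,(1-q_{\A|\emptyset})}{q_{\A|\emptyset}\,(1-q_{\B|\A})}<1 .
\]
In this region, an owner of $\B$ always wants $\A$, and $\B$ is less contagious with the help of $\A$ than $\A$ is alone.
One may think of $\B$ as a niche accessory for a popular device $\A$.
For example, $(q_{\A|\emptyset},q_{\A|\B},q_{\B|\emptyset},q_{\B|\A})=(0.5,\,1,\,0.1,\,0.3)$ is not submodular, yet our algorithm has ratio above $0.54$ on every graph.

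Our contributions are as follows.
\begin{itemize}
\item We classify both problems by constant-factor approximability over the whole complementary parameter space (\S\ref{sec:problem}).
\item In the new region, we place the spread between two coverage functions and show by a supermartingale argument that they are within a factor $1-\lambda$ of each other (\S\ref{sec:prop}). This gives a $(1-\lambda)(1-1/e-\epsilon)$-approximation (\S\ref{sec:alg}).
\item We show that the loss of $1-\lambda$ is unavoidable (\S\ref{sec:tight}).
\item We strengthen the NP-hardness results of~\cite{lcl} to $n^{1-\epsilon}$-inapproximability. This holds at every fixed non-submodular parameter vector, apart from the case $q_{\A|\B}=1$, $\lambda\le1$ of \SIM (\S\ref{sec:hard}).
\end{itemize}
The proofs of two gadget lemmas are in the appendix.

\section{Background \& Related Work}\label{sec:related}

Kempe et al.~\cite{kkt} proved that the IC spread is monotone and submodular.
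Borgs et al.~\cite{borgs} and Tang et al.~\cite{tang} made greedy selection fast by sampling \emph{reverse-reachable sets} (RR-sets).
Zhang~\cite{zhang} and Seddighin~\cite{sed} recently removed the factor depending on the budget from the running time. These algorithms treat a single item.

The closest works are~\cite{lcl} and~\cite{cz}.
The Sandwich Approximation~\cite[Theorem~9]{lcl} optimizes submodular lower and upper bounds, which are obtained by altering one adoption probability.
Our algorithm follows this strategy with different bounds.
Theorems~5 and~8 of~\cite{lcl} also assert submodularity and the ratio $1-1/e-\epsilon$ for \CIM when $q_{\B|\A}=1$.
The idea there is that one item accompanies the other once the two have met.
Chen and Zhang~\cite{cz} showed that this argument fails at seeds, and that the correct condition is $q_{\B|\emptyset}=1$.
We use both the idea and its correction in \S\ref{sec:prop}, with the items exchanged. The new step is to bound the damage that seeds can cause.

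Polynomial inapproximability is known for several non-submodular threshold models with one item~\cite{kkt,li,st}.
Those reductions combine a covering problem with AND gates, and one of ours follows this plan.
In Com-IC the gates have to be built anew, since both items use the same edges and seeds may be placed inside any gadget.
Our sieves are a form of the series-parallel amplification of Moore and Shannon~\cite{ms}.
Selecting nodes to raise their acceptance probability, which drives our amplifier, is the mechanism of the $k$-boosting problem, shown NP-hard by Lin et al.~\cite{lin}.

\section{Comparative Independent Cascade Model}\label{sec:model}

Let $G=(V,E,p)$ be a directed graph with edge probabilities, and let $n=|V|$.
We abbreviate the \emph{global adoption probabilities} (GAPs) as
\[
a=q_{\A|\emptyset},\qquad a'=q_{\A|\B},\qquad b=q_{\B|\emptyset},\qquad b'=q_{\B|\A}.
\]
Throughout, they are fixed rationals with $a\le a'$ and $b\le b'$ (\emph{mutual complementarity}).

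\subsubsection*{Diffusion Dynamics}
We use the possible world form of the model~\cite[Lemma~1]{lcl}.
Each edge $e$ is \emph{live} with probability $p_e$, and each node $v$ has thresholds $\alpha^v_\A,\alpha^v_\B$ uniform in $[0,1]$. All these variables are independent.
The seeds in $S_\A$ adopt $\A$ and those in $S_\B$ adopt $\B$, unconditionally.
A node \emph{hears} an item if it has a live edge from an adopter of that item.
Further adoptions obey two rules.
\begin{itemize}
\item[(A)] A node $v$ that hears $\A$ adopts it if $\alpha^v_\A\le a$, or if $v$ has adopted $\B$ and $\alpha^v_\A\le a'$.
\item[(B)] A node $v$ that hears $\B$ adopts it if $\alpha^v_\B\le b$, or if $v$ has adopted $\A$ and $\alpha^v_\B\le b'$.
\end{itemize}
A node reconsiders a declined item when it adopts the other, so the process ends only when neither rule applies.
Both rules are monotone.
Hence the final adopter sets are the \emph{smallest pair of sets that contain the seeds and are closed under (A) and (B)}, and they grow with the seed sets.
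The expected number of $\A$-adopters is $\sigma_\A(S_\A,S_\B)$.

\subsubsection*{Ready and Capable Nodes}
As in~\cite{lcl}, node $v$ is \emph{$\A$-ready} if $\alpha^v_\A\le a$, and \emph{$\B$-ready} if $\alpha^v_\B\le b$.
We call $v$ \emph{$\A$-capable} if it is $\A$-ready, or if it is $\B$-ready and $\alpha^v_\A\le a'$. We define \emph{$\B$-capable} symmetrically.
The probabilities of being $\A$-capable and $\B$-capable are
\[
\bar a=a+(a'-a)b,\qquad \bar b=b+(b'-b)a .
\]

\begin{lemma}\label{lem:local}
An $\A$-capable node that hears both items adopts $\A$.
If $v\notin S_\A\cup S_\B$ adopts $\A$, then $v$ is $\A$-capable, and $v$ either is $\A$-ready or hears $\B$.
The same holds with the items exchanged.
\end{lemma}
\begin{proof}
An $\A$-capable node that is not $\A$-ready is $\B$-ready, so on hearing both items it adopts $\B$ and then $\A$.
Conversely, let a non-seed $v$ adopt $\A$ without being $\A$-ready.
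Then $\alpha^v_\A\le a'$ and $v$ adopted $\B$ before $\A$. So $v$ hears $\B$ and is $\B$-ready.
\end{proof}

\section{Formal Problem Statements and Main Results}\label{sec:problem}

\begin{problem}[\SIM~\cite{lcl}]
Given $G$, $S_\B$ and $k$, maximize $\sigma_\A(T,S_\B)$ over $T\subseteq V$ with $|T|=k$.
\end{problem}

\begin{problem}[\CIM~\cite{lcl}]
Given $G$, $S_\A$ and $k$, maximize $\sigma_\A(S_\A,T)-\sigma_\A(S_\A,\emptyset)$ over $T\subseteq V$ with $|T|=k$.
\end{problem}

We write $\OPT$ for the optimal value. The submodular cases are known.

\begin{proposition}[Theorems 3 and 4 of \cite{cz}]\label{prop:cz}
The objective of \SIM is submodular on all instances if and only if $a=a'$, $b=b'$ or $b=0$.
The objective of \CIM is submodular on all instances if and only if $a=a'$ or $b=1$.
\end{proposition}

The next two theorems cover all other GAPs. Put
\begin{equation}\label{eq:xy}
x=(1-a)b,\qquad y=a(1-b'),\qquad\text{so that}\qquad a-\bar b=y-x .
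\end{equation}
When $y>0$, let $\lambda=x/y$.

\begin{theorem}\label{thm:sim}
Let $a<a'$, $0<b<b'$ and $0<\epsilon<1/2$.
\begin{itemize}
\item[(i)] If $a'=1$ and $\bar b<a$, then $\lambda<1$, and an algorithm running in time $O(\epsilon^{-2}n(n+|E|)\log n)$ returns a $(1-\lambda)(1-1/e-\epsilon)$-approximate solution to \SIM with probability at least $1-1/n$.
\item[(ii)] If $a'=1$ and $\bar b\le a$, then \SIM is NP-hard to approximate with ratio $1-\lambda+\epsilon$. In particular, every constant ratio is NP-hard when $\bar b=a$.
\item[(iii)] If $a'<1$ or $\bar b>a$, then it is NP-hard to distinguish instances of \SIM with $\OPT\ge n^{1-\epsilon}$ from those with $\OPT\le n^{\epsilon}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:cim}
Let $a<a'$, $b<1$ and $0<\epsilon<1/2$.
It is NP-hard to distinguish instances of \CIM with $\OPT\ge n^{1-\epsilon}$ from those with $\OPT\le n^{\epsilon}$.
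\end{theorem}

All the hardness results hold on acyclic graphs.

\begin{corollary}\label{cor:main}
Assume $\mathrm{NP}\ne\mathrm{RP}$.
\SIM has a randomized polynomial-time constant-factor approximation if and only if
\[
a=a',\quad\text{or}\quad b=b',\quad\text{or}\quad b=0,\quad\text{or}\quad (a'=1\text{ and }\bar b<a).
\]
\CIM has one, up to additive error $1$, if and only if $a=a'$ or $b=1$.
\end{corollary}
\begin{proof}
Simulation estimates either objective to any inverse-polynomial additive error with high probability.
In the cases of Proposition~\ref{prop:cz}, the greedy algorithm therefore achieves the ratio $1-1/e$ up to such an error~\cite{kkt}. For \SIM the error can be absorbed in the ratio, because $\OPT\ge k$.
Theorem~\ref{thm:sim}(i) gives the remaining positive case.
In every other case, running a constant-factor algorithm and estimating the value of its output would decide an NP-hard gap problem. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$.
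\end{proof}

We allow the additive error for \CIM because its optimum can be too small to detect by simulation.

\section{Properties of Com-IC When $q_{\A|\B}=1$}\label{sec:prop}

In this section $a'=1$, the set $S_\B$ is fixed, and $\sigma(T)=\sigma_\A(T,S_\B)$.

\subsection{Two Coverage Bounds}

Fix a possible world. Let $B_0$ be the set of $\B$-adopters when there are no $\A$-seeds.
Let $I$ be the set of nodes outside $B_0$ with a live edge from $B_0$, and let $F=V\setminus(B_0\cup I)$.
No node of $I$ is $\B$-ready.
Call a node \emph{blue} if it is $\A$-ready and \emph{red} if it is $\B$-capable. A node may have both colors or neither.

The \emph{state graph} $\Gamma$ has two states per node: $(v,1)$ stands for ``$v$ has $\A$'' and $(v,2)$ for ``$v$ has both items''.
Each live edge $(u,v)$ contributes the following arcs.
\begin{enumerate}
\item If $v$ is blue: arcs from $(u,1)$ and $(u,2)$ to $(v,1)$.
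\item If $v\in B_0$, or if $v\in I$ is red: arcs from $(u,1)$ and $(u,2)$ to $(v,2)$.
\item If $v\in F$ is red: an arc from $(u,2)$ to $(v,2)$.
\end{enumerate}
For $i=1,2$, let $\Phi_i(T)$ be the set of nodes having a state reachable from $T\times\{i\}$. Define
\[
\mu(T)=\E|\Phi_1(T)|,\qquad \nu(T)=\E|\Phi_2(T)| .
\]
Since $\Gamma$ does not depend on $T$, both are averages of coverage functions.

\begin{lemma}\label{lem:sandwich}
For every $T\subseteq V$, we have $\mu(T)\le\sigma(T)\le\nu(T)$.
\end{lemma}
\begin{proof}
Fix a world and let $S_\A=T$.
For the lower bound, we check that each arc leads from a true statement to a true statement.
This is clear for type~1.
An arc of type~2 or~3 enters a node that hears $\A$, and that either lies in $B_0$ or is $\B$-capable and hears $\B$.
Such a node adopts $\B$, and it adopts $\A$ because $a'=1$.
So all of $\Phi_1(T)$ adopts $\A$.

For the upper bound, let ``reachable'' mean reachable from $T\times\{2\}$.
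Put $A^*=\Phi_2(T)$ and $B^*=B_0\cup\{v:(v,2)\text{ is reachable}\}$.
These sets contain the seeds, so it suffices to show that they are closed.

For rule (A), let $v$ have a live edge from $A^*$.
If $v$ is $\A$-ready or lies in $B_0$, an arc of type~1 or~2 puts $v$ in $A^*$.
If $v\in B^*\setminus B_0$, then $v\in A^*$ by definition.

For rule (B), let $v\notin B_0\cup T$ have a live edge from $u\in B^*$. Suppose that $v$ is $\B$-ready, or that $v\in A^*$ and $\alpha^v_\B\le b'$.
In the first case $v$ is red. In the second, an arc enters a state of $v$, so $v$ has a color, and a blue node with $\alpha^v_\B\le b'$ is red. So $v$ is red in both cases.
If $v\in F$, then $u\notin B_0$, so $(u,2)$ is reachable and has an arc to $(v,2)$.
If $v\in I$, then $v$ is not $\B$-ready, so $v\in A^*$. Thus some reachable state has an arc to a state of $v$, and it also has an arc of type~2 to $(v,2)$.
Hence $v\in B^*$.
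\end{proof}

\subsection{Comparing the Bounds}

\begin{theorem}\label{thm:compare}
If $a'=1$ and $x<y$, then $\mu(T)\ge(1-\lambda)\,\nu(T)$ for every graph, every $S_\B$ and every $T$.
\end{theorem}

Starting in state~2 helps only as long as $\B$ survives.
At each node, $\B$ lets $\A$ through a door that would otherwise be closed with probability $x$, and it is left behind by $\A$ with probability $y$.
The proof charges the gains from the first kind of event to the second kind.

\begin{proof}
Condition on the live edges, on $B_0$ and $I$, and on the thresholds in $B_0\cup I$.
A search from $S_\B$ finds $B_0$ and $I$ without inspecting any threshold in $F$.
So the nodes of $F$ still have independent colors, with
\[
\Pr[\text{blue}]=a,\qquad \Pr[\text{red}]=a+x-y,\qquad \Pr[\text{red or blue}]=a+x .
\]
Fix a target $v$. It suffices to prove
\begin{equation}\label{eq:goal}
(y-x)\Pr[v\in\Phi_2(T)]\le y\Pr[v\in\Phi_1(T)] .
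\end{equation}

For $Y\subseteq V$, let $\Gamma_Y$ be $\Gamma$ without the arcs that enter states of nodes in $Y$. It depends only on the colors of $F\setminus Y$.
For $X\subseteq Y$, let $g(X,Y)$ be the probability that $X\times\{1\}$ reaches a state of $v$ in $\Gamma_Y$.
For fixed $Y$ this is an average of coverage functions of $X$, so it is monotone and submodular in $X$.

\spara{Exploration}
We maintain sets $C\subseteq P\subseteq Y$, all initially equal to $T$.
While some $u\in F\setminus Y$ has a live edge from $C$, take the first such $u$ and reveal its colors.
Add $u$ to $Y$. Add it to $P$ if it is red or blue, and to $C$ if it is red.
There are at most $n$ steps, and unrevealed colors keep their original distribution.

\begin{claim}\label{clm:super}
The quantity $\Psi=(y-x)\,g(P,Y)+x\,g(C,Y)$ is a supermartingale.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:super}]
Consider the step that reveals $u$, and let $Y'=Y\cup\{u\}$. For $X\in\{C,P\}$ put
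$\Delta(X)=g(X\cup\{u\},Y')-g(X,Y')$. Submodularity gives $\Delta(P)\le\Delta(C)$.

The graph $\Gamma_Y$ contains $\Gamma_{Y'}$.
If $u$ is blue, it also contains an arc from $C\times\{1\}$ to $(u,1)$.
The colors of $u$ are independent of $\Gamma_{Y'}$, so
\[
g(X,Y)\ge g(X,Y')+a\,\Delta(X)\qquad\text{for }X\in\{C,P\}.
\]
Let $C'$ and $P'$ be the updated sets. Taking expectations over the colors of $u$, we get
\begin{align*}
\E\,g(P',Y')&=g(P,Y')+(a+x)\Delta(P)\ \le\ g(P,Y)+x\,\Delta(P),\\
\E\,g(C',Y')&=g(C,Y')+(a+x-y)\Delta(C)\ \le\ g(C,Y)-(y-x)\Delta(C).
\end{align*}
The expected change in $\Psi$ is thus at most $x(y-x)(\Delta(P)-\Delta(C))\le0$.
\end{proof}

\begin{claim}\label{clm:end}
When the exploration ends, if $v\in\Phi_2(T)$, then $P\times\{1\}$ reaches a state of $v$ in $\Gamma_Y$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:end}]
Take a path in $\Gamma$ from $T\times\{2\}$ to a state of $v$, and let $(u,i)$ be its last state with $u\in Y$.
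The rest of the path lies in $\Gamma_Y$.
Either $u\in T$, or $u\in F$ and an arc enters $(u,i)$.
In both cases $u\in P$, and $u\in C$ if $i=2$.
We are done if $i=1$ or the path ends at $(u,i)$.
Otherwise $u\in C$, and the next node on the path is outside $Y$.
As the exploration has ended, that node is not in $F$.
The next arc therefore has type~1 or~2, and it can be replaced by an arc from $(u,1)$.
\end{proof}

Initially $\Psi=y\,g(T,T)\le y\Pr[v\in\Phi_1(T)]$.
By Claim~\ref{clm:end}, the final value of $\Psi$ has expectation at least $(y-x)\Pr[v\in\Phi_2(T)]$.
Claim~\ref{clm:super} now gives~\eqref{eq:goal}.
\end{proof}

\spara{Remark}
The bounds used in~\cite{lcl} lower $b'$ to $b$ or raise $b$ to $b'$. Under the hypotheses of Theorem~\ref{thm:sim}(i), neither is within a constant factor of $\sigma$.
To see this, take a path $v_0,\dots,v_{2\ell}$ with an $\A$-seed at $v_0$, and a $\B$-seed pointing to all odd nodes. Let all edges have probability~$1$.
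Under the lower bound, the true GAPs and the upper bound, $\A$ crosses each pair $v_{2j-1},v_{2j}$ with respective probabilities
\[
b\bar a+a^2(1-b)\ <\ \bar b\bar a+a^2(1-b')\ <\ b'\bigl(a+(1-a)b'\bigr)+a^2(1-b').
\]
With enough leaves attached to $v_{2\ell}$, the three spreads differ by factors exponential in $\ell$.

\section{Approximation Algorithm}\label{sec:alg}

We maximize $\mu$ by the RR-set method. Its guarantee, in the model-independent form noted in~\cite[\S6.1]{lcl}, is the following.

\begin{proposition}[\cite{tang}]\label{prop:tim}
Let $R$ be a random subset of $V$. Let $f(T)=n\Pr[R\cap T\ne\emptyset]$ and $f^*=\max_{|T|=k}f(T)$.
Draw at least $(8+2\epsilon)\,n\bigl(\ln n+\ln\binom nk+\ln2\bigr)/(\epsilon^2f^*)$ independent copies of $R$.
With probability at least $1-1/n$, greedy maximum coverage on these copies returns a set $T$ of size $k$ with $f(T)\ge(1-1/e-\epsilon)f^*$.
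\end{proposition}

\spara{The algorithm}
\begin{enumerate}
\item Repeat $\lceil30\epsilon^{-2}n\ln n\rceil$ times:
sample a possible world and a uniform root $v$, and build $\Gamma$.
By a backward search from $(v,1)$ and $(v,2)$, compute $R=\{u:(u,1)\text{ reaches a state of }v\}$.
\item Return the $k$ nodes chosen by greedy maximum coverage on the sets $R$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(i)]
By~\eqref{eq:xy}, $x<y$.
We have $n\Pr[R\cap T\ne\emptyset]=\mu(T)\ge|T|$, so $f^*\ge k$ and the sample is large enough for Proposition~\ref{prop:tim}.
Let $T$ be the output and $T^*$ an optimal solution.
By Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:compare}, with probability at least $1-1/n$,
\[
\sigma(T)\ge\mu(T)\ge(1-\tfrac1e-\epsilon)\,\mu(T^*)\ge(1-\tfrac1e-\epsilon)(1-\lambda)\,\nu(T^*)\ge(1-\tfrac1e-\epsilon)(1-\lambda)\,\sigma(T^*).
\]
One sample takes time $O(n+|E|)$, and the greedy step takes time $O(n)$ per sample.
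\end{proof}

\section{Inapproximability}\label{sec:hard}

We reduce from two NP-complete problems~\cite{gj,johnson}.
One is \textsc{Vertex Cover}.
The other is \textsc{Biclique}: given a bipartite graph $H$ with $N$ vertices on each side and $1\le\kappa\le N$, decide whether $H$ contains $K_{\kappa,\kappa}$.
We always assume that the size parameter $N$ is sufficiently large. Constants may depend on the GAPs.

Each of our three reductions with a polynomial gap has an integer parameter $D$. For a constant $c_1$ \emph{independent of $D$}, it satisfies
\begin{equation}\label{eq:gap}
N^D\le n\le N^{D+c_1},\qquad
\OPT\ge N^{D-c_1}\ \text{ (yes-instances)},\qquad
\OPT\le N^{c_1}\ \text{ (no-instances)}.
\end{equation}
A constant $D\ge2c_1/\epsilon$ then gives the gap between $n^{1-\epsilon}$ and $n^\epsilon$.
Exponents written $O(1)$ never depend on $D$.
All graphs are acyclic, so a gadget is unaffected by whatever is attached after it.

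\subsection{The Amplifier and Hardness of \CIM}\label{sec:amp}

A $\B$-seed accepts $\A$ with probability $a'$, while a non-seed does so with probability at most $\bar a$.
The following \emph{amplifier} turns any difference between these numbers into an exponential gap.
We say that an item \emph{reaches} a set if some node of the set adopts it.

\def\lemmaAmp{
Suppose $\bar a<a'$. There is an integer constant $c$ with the following property.
Given a \textsc{Biclique} instance and an integer $W\ge N^c$, one can build in time $\mathrm{poly}(N,W)$ an acyclic graph with at most $N^cW$ nodes, node sets $J_0$ and $J$, and a budget $k_0$, such that for $S_\A=J_0$:
\begin{itemize}
\item[(a)] On a yes-instance, there is a set $S_\B\supseteq J$ of size $k_0$ under which $\A$ reaches $J$ with probability at least $1-1/N$.
\item[(b)] On a no-instance with $|S_\B|\le k_0+W$, and on any instance with $S_\B=\emptyset$, item $\A$ reaches $J$ with probability at most $e^{-N}$.
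\item[(c)] For every $S_\B$, the expected number of $\A$-adopters is at most $N^c$.
\end{itemize}
}
\begin{lemma}\label{lem:amp}\lemmaAmp\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cim}]
We have $a'-\bar a=(a'-a)(1-b)>0$.
Take the amplifier with $W=N^D$, where $D>c$.
Add $W$ leaves, each with edges of probability $1$ from all of $J$.
Let $S_\A=J_0$ and $k=k_0+W$.

By (b) and (c), the spread is at most $N^c+We^{-N}\le N^c+1$ for every solution of a no-instance. The same bound holds for $\sigma_\A(S_\A,\emptyset)$ on any instance.
On a yes-instance, choose the set from (a) together with all leaves.
The boost is at least $(1-1/N)a'W-N^c-1$. So~\eqref{eq:gap} holds.
\end{proof}

From now on, assume $a<a'$ and $0<b<b'$.
Then $b'-\bar b=(b'-b)(1-a)>0$, so Lemma~\ref{lem:amp} applies with the items exchanged.
Taking $W=N^c$, $S_\B=J_0$ and $k=k_0$ gives the \emph{$\B$-amplifier}, which has $n_0=N^{O(1)}$ nodes.
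On a yes-instance, some $k$ $\A$-seeds make a node of $J$ adopt \emph{both} items with probability at least $1-1/N$.
On a no-instance, under any $k$ $\A$-seeds, $\B$ reaches $J$ with probability at most $e^{-N}$.
All edges added in the rest of this section have probability $1$.

\subsection{Necessity of the Factor $1-\lambda$}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(ii)]
Here $a\ge\bar b>0$ and $0<x\le y$.
Consider a path of non-seeds whose first node hears both items.
Since $a'=1$, its $j$th node adopts both items with probability $\bar b^{\,j}$, and never adopts $\B$ alone.
The probability $f_j$ that this node adopts $\A$ therefore satisfies $f_j=af_{j-1}+x\bar b^{\,j-1}$, with $f_0=1$. Thus
\[
\frac{f_\ell}{a^\ell}=1+\frac xa\sum_{j=0}^{\ell-1}\Bigl(\frac{\bar b}{a}\Bigr)^{j}.
\]
By~\eqref{eq:xy}, this tends to $y/(y-x)$ if $\bar b<a$, and to infinity if $\bar b=a$.
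Fix a constant $\ell\ge2$ with $a^\ell/f_\ell<1-\lambda+\epsilon/2$.

Attach $K=Nk$ \emph{arms} to the $\B$-amplifier.
An arm is a path of $\ell-1$ nodes. Its first node has edges from all of $J$, and its last node points to $R=Nn_0$ private leaves.
On a yes-instance, $\OPT\ge(1-1/N)f_\ell KR$.
On a no-instance, at most $k$ arms contain a seed. If $\B$ does not reach $J$, each leaf of any other arm adopts $\A$ with probability at most $a^\ell$. Hence
\[
\OPT\le n_0+K\ell+kR+a^\ell KR+ne^{-N}=(a^\ell+o(1))KR .
\]
For large $N$, the ratio of the two bounds is below $1-\lambda+\epsilon$.
\end{proof}

\subsection{Hardness of \SIM When $\bar b>a$}\label{sec:strong}

A \emph{block} is a set of nodes with no edges among them. Its \emph{width} is its size.
A set \emph{feeds} a block if all edges from the set to the block are present.
A block \emph{carries} an item if one of its nodes adopts it.
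A \emph{sieve} is a sequence of blocks of equal width, each feeding the next. To feed a sieve is to feed its first block.

A \emph{property} of a node is an event determined by its two thresholds, such as being $\A$-ready.
A sieve is \emph{open} for a property if each of its blocks contains a node with that property. Otherwise it is \emph{shut}.

\begin{lemma}\label{lem:sieve}
For constants $0\le s<t\le1$ and any $m\ge2$, there is a sieve with $m^{O(1)}$ nodes, called an \emph{$(s,t,m)$-sieve}, as follows.
For any property of probability at least $t$, it is open with probability at least $1-1/m$.
For any property of probability at most $s$, it is shut with probability at least $1-e^{-m}$.
\end{lemma}
\begin{proof}
Let the width $w=O(\log m)$ be the least positive integer with $\bigl(\frac{1-t}{1-s}\bigr)^w\le\frac1{2m^2}$.
Use $\ell=\lceil m(1-s)^{-w}\rceil$ blocks.
Then $\ell(1-t)^w\le1/m$ and $(1-(1-s)^w)^\ell\le e^{-m}$.
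\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(iii) when $\bar b>a$]
Since $\bar a>a$, we have $t:=\min\{\bar a,\bar b\}>a$.
Place an $(a,t,N)$-sieve at each vertex of a complete $N$-ary tree of depth $D$.
The last block of each sieve feeds the sieves of its children, and the set $J$ of the $\B$-amplifier feeds the root sieve.

By Lemma~\ref{lem:local}, the two items together cross any sieve that is open both for being $\A$-capable and for being $\B$-capable.
On a yes-instance, each of the $N^D$ leaf sieves therefore contains an $\A$-adopter with probability at least $1-(2D+3)/N\ge1/2$.

On a no-instance, fix any $k$ seeds.
With probability at least $1-(n+1)e^{-N}$, item $\B$ does not reach $J$ and every sieve is shut for being $\A$-ready.
In that event, the last block of a sieve without seeds carries nothing.
So $\A$-adopters occur only in the amplifier, the root sieve, the sieves containing a seed, and their children.
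These have $N^{O(1)}$ nodes in total, and~\eqref{eq:gap} follows.
\end{proof}

\subsection{Hardness of \SIM When $\bar b\le a$ and $a'<1$}\label{sec:weak}

Now $\B$ travels no better than $\A$ alone, so the previous reduction fails.
However, when $a'<1$, a node can hear both items and adopt only $\B$.
A block that happens to stop $\A$ is then very likely to pass $\B$, and $\B$ can admit $\A$ from a second source.
Repeating this rescue many times yields an AND gate.

\def\lemmaGate{
Suppose $a<a'<1$, $0<b<b'$ and $\bar b\le a$.
For $K\le N$, one can build in polynomial time an acyclic \emph{gate} with $N^{O(1)}$ nodes, some of them $\B$-seeds, that receives edges from $K$ input blocks and has one output block.
If the gate contains no $\A$-seed, the following hold over the thresholds inside it, whether or not the inputs carry $\B$.
\begin{itemize}
\item[(a)] If all inputs carry $\A$, the output carries $\A$ with probability at least $1-2/N^2$.
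\item[(b)] If some input does not carry $\A$, the output carries $\A$ with probability at most $e^{-N}$.
\end{itemize}
}
\begin{lemma}\label{lem:gate}\lemmaGate\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(iii) when $\bar b\le a$ and $a'<1$]
Take a \textsc{Vertex Cover} instance with at most $N$ vertices, $K\le N$ edges and budget $k$. We may assume $k<K$, and we keep $k$ as the seed budget.
Create a node for each vertex. For each edge, create a block of width $\lceil3\ln N/a\rceil$ fed by its two endpoints.
These $K$ blocks form the \emph{bundle} at the root of a complete $N$-ary tree of depth $D$.
Every other tree vertex has $K$ gates, each taking the whole bundle of the parent as its inputs. The $K$ outputs form the bundle of that vertex.

On a yes-instance, seed a vertex cover.
Each root block carries $\A$ with probability at least $1-N^{-3}$.
A path from the root to a leaf involves $DK$ gates.
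So each of the $N^D$ leaf bundles carries $\A$ with probability at least $1-N^{-2}-2D/N\ge1/2$.

On a no-instance, fix any $k$ seeds, and call a gate \emph{clean} if it contains none of them.
Some root block has no seed in it or at its endpoints, since otherwise we could read off a cover of size at most $k$. That block does not carry $\A$.
Every other tree vertex has a clean gate, because $k<K$.
With probability at least $1-ne^{-N}$, no clean gate outputs $\A$ while one of its inputs lacks $\A$.
In that event, by induction down the tree, every bundle has a block without $\A$, and no clean gate outputs $\A$.
So $\A$-adopters occur only in the root construction, the $NK$ gates it feeds, the at most $k$ gates with a seed, and the at most $kNK$ gates that these feed.
These have $N^{O(1)}$ nodes in total, and~\eqref{eq:gap} follows.
\end{proof}

\section{Conclusions \& Future Work}

We have determined all complementary GAPs for which \SIM and \CIM have constant-factor approximations.
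For \CIM they are the submodular ones.
For \SIM there is one more region, in which the best ratio lies between $(1-1/e)(1-\lambda)$ and $1-\lambda$.
Outside these regions, a constant guarantee requires assumptions on the network.

Several questions remain.
We do not know the exact constant in the new region, or how the best ratio decays with $n$ when $\lambda=1$.
Our algorithm runs in polynomial time, but the question of near-linear time raised in~\cite{lcl} is not addressed here.
Finally, a similar classification may be possible for competing items.

\appendix

\section{Proofs for Results in Section~\ref{sec:hard}}

\subsection{The Amplifier}

\noindent\textbf{Lemma~\ref{lem:amp}} (re-stated). {\em\lemmaAmp}

\begin{proof}
Let $H=(U,U',E_H)$ and $r=\bar a/a'<1$. Put
\[
\eta=\frac1{8N^4},\qquad M=32N^5,\qquad h=3M,\qquad z=3hN,\qquad w=\lceil z^2/a'\rceil ,
\]
so that $\eta M=4N$.
Let $L$ be the least positive integer with $2Nr^L\le\eta/4$, and let $\pi=(a')^L$.
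Then $L=O(\log N)$ and $1/\pi=N^{O(1)}$.
We take $c$ large enough that $W\ge\max\{Mw,\,z^2/\pi\}$.

\spara{Construction}
A \emph{chain} is a path of $L$ nodes whose edges have probability $1$. Other edges enter a chain at its first node and leave from its last.
The set $J_0$ has $z$ nodes.
Stage $i\in\{1,\dots,M\}$ has a \emph{cluster} of $W$ chains for each vertex of $H$, and a set $J_i$ of $w$ nodes.
With $p=1/(\kappa W\pi)$ and $p'=1/(wa')$, its edges are:
\begin{itemize}
\item from each node of $J_{i-1}$ to each chain of each $u\in U$, with probability $p$;
\item from each chain of $u$ to each chain of $u'$, for $uu'\in E_H$, with probability $p$;
\item from each chain of each $u'\in U'$ to each node of $J_i$, with probability $p'$.
\end{itemize}
Note that $p,p'\le z^{-2}$.
Let $J=J_M$ and $k_0=M(2\kappa WL+w)$.
There are $z+M(2NWL+w)=N^{O(1)}W$ nodes.

Call a node $v\notin J_0$ \emph{usable} if $v\in S_\B$ and $\alpha^v_\A\le a'$, or if $v\notin S_\B$ and $v$ is $\A$-capable.
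A chain is usable if all its nodes are.
By Lemma~\ref{lem:local}, every $\A$-adopter is reached from $J_0$ by a live path through usable nodes.
Conversely, a usable $\B$-seed that hears $\A$ adopts it.

\spara{Proof of (a)}
Fix a $K_{\kappa,\kappa}$ in $H$.
Let $S_\B$ consist of $J_1,\dots,J_M$ and, in every stage, the clusters of the $2\kappa$ biclique vertices.
These $k_0$ nodes form $h$ layers, and each is completely joined to the previous layer (the first, to $J_0$).
Layer $j$ consists of $n_j$ units, which are chains or single nodes. Each is usable with probability $\pi_j\in\{\pi,a'\}$, and the edges entering the layer have probability $p_j=1/(n_j\pi_j)\le z^{-2}$.

Let $X_0=z$. Let $X_j$ count the usable units of layer $j$ that have a live edge from a unit counted by $X_{j-1}$. All these units adopt $\A$.
Given the earlier layers, $X_j$ is binomial with mean $(1-(1-p_j)^{X_{j-1}})/p_j$. This mean lies between $X_{j-1}-p_jX_{j-1}^2/2$ and $X_{j-1}$.
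Hence $\E X_j\le z$ and $\E X_j^2\le\E X_{j-1}^2+z$, so $\E X_j^2\le z^2+hz\le2z^2$.
It follows that $\E X_j\ge\E X_{j-1}-1$. By the Cauchy--Schwarz inequality,
\[
\Pr[X_h>0]\ge\frac{(\E X_h)^2}{\E X_h^2}\ge\frac{(z-h)^2}{z^2+hz}\ge1-\frac{3h}z=1-\frac1N .
\]

\spara{Proof of (b)}
Seeds may fill clusters partially and may be spread unevenly over the stages. The next claim handles both possibilities.

\begin{claim}\label{clm:frac}
Suppose $H$ has no $K_{\kappa,\kappa}$. Let $\beta\in[0,1]^{U\cup U'}$ have sum $\xi$ on $U$ and sum $\zeta$ on $U'$. Then
\[
\frac1{\kappa^2}\sum_{uu'\in E_H}\beta_u\beta_{u'}\le\exp\Bigl(\frac{\xi+\zeta-2\kappa}{\kappa}-\eta\Bigr).
\]
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:frac}]
First suppose $\xi,\zeta\ge\kappa-1/2$.
On either side, the coordinates other than the $\kappa-1$ largest sum to at least $1/2$. So the $\kappa$ largest are all at least $1/(2N)$.
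Some edge between these two sets of $\kappa$ vertices is missing. As $\xi\zeta\le N^2$, the sum is at most $\xi\zeta-1/(4N^2)\le\xi\zeta e^{-\eta}$.
Now apply $t\le e^{t-1}$ to $\xi/\kappa$ and $\zeta/\kappa$.

Otherwise, say $t=\xi/\kappa<1-1/(2\kappa)$.
Then $t\le\exp(t-1-(1-t)^2/2)\le\exp(t-1-\eta)$.
The claim follows because the sum is at most $\xi\zeta$ and $\zeta/\kappa\le e^{\zeta/\kappa-1}$.
\end{proof}

A chain with $j$ seeds is usable with probability $\pi r^{L-j}$, where $0^0=1$.
By convexity in $j$, we have $r^{L-j}\le r^L+j/L$.
Write $W\pi\beta_{i,u}$ for the expected number of usable chains in the cluster of $u$ at stage $i$, and $s_{i,u}$ for the number of seeds in that cluster.
Then $\beta_{i,u}\in[0,1]$ and $\beta_{i,u}\le r^L+s_{i,u}/(WL)$.
If $|S_\B|\le k_0+W$, then $|S_\B|\le2\kappa MWL+2W$, and so
\begin{equation}\label{eq:budget}
\sum_{i,u}\beta_{i,u}\le2NMr^L+2\kappa M+2\le2\kappa M+N+2 .
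\end{equation}
We bound the probability of reaching $J$ by the expected number of live paths from $J_0$ to $J$ through usable nodes.
Since $pW\pi=1/\kappa$ and $p'wa'=1$,
\begin{equation}\label{eq:paths}
\Pr[\A\text{ reaches }J]\le z\prod_{i=1}^M\Bigl(\frac1{\kappa^2}\sum_{uu'\in E_H}\beta_{i,u}\beta_{i,u'}\Bigr).
\end{equation}
On a no-instance, Claim~\ref{clm:frac} and~\eqref{eq:budget} bound this by $z\exp((N+2)/\kappa-4N)\le e^{-N}$.
If $S_\B=\emptyset$, then on any instance each factor in the product is at most $(Nr^L)^2\le1/e$, and $ze^{-M}\le e^{-N}$.

\spara{Proof of (c)}
Since $|J_{i-1}|\le w$, the expected number of chains of stage $i$ with a live edge from $J_{i-1}$ is at most $wNWp\le wN/\pi$.
The expected number of chains with a live edge from one of these is at most $w(N/\pi)^2$.
So the expected number of $\A$-adopters is at most $z+M(w+2Lw(N/\pi)^2)=N^{O(1)}$, whatever the value of $W$.
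Enlarging $c$ completes the proof.
\end{proof}

\subsection{The AND Gate}

\noindent\textbf{Lemma~\ref{lem:gate}} (re-stated). {\em\lemmaGate}

\begin{proof}
Let $\chi=a+b-ab$ be the probability that a node is ready for at least one item.
We have $a\ge\bar b\ge b>0$ and $\chi-\bar a=(1-a')b>0$. Therefore
\[
b<\bar b\le a<\bar a<\chi .
\]
Let $w$ be the width and $\ell$ the number of blocks of an $(\bar a,\chi,N^3)$-sieve. Put $m=5\ell N^3=N^{O(1)}$.

\spara{Construction}
A \emph{stage} has a main input block $X$, a side input block $Y$, and five parts.
\begin{enumerate}
\item A $(b,a,m)$-sieve $P$, fed by $X$.
\item A $(b,\bar b,m)$-sieve $Q$, fed by a private $\B$-seed. In addition, the last block of $P$ feeds every block of $Q$.
\item A block $Z$ of width $w$, fed by the last blocks of $P$ and $Q$.
\item Two $(a,\bar a,m)$-sieves $R_1$ and $R_2$, where $Y$ feeds $R_1$ and the last block of $R_1$ feeds $R_2$. In addition, $Z$ feeds every block of both.
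\item An output block $O$ of width $\lceil\ln m/a\rceil$, fed by $Z$ and by the last block of $R_2$.
\end{enumerate}
The gate is a sequence of $K\ell$ stages, in which the output of each is the main input of the next.
The first main input is the first input of the gate, and the last output is the output of the gate.
The stages form $K$ groups of $\ell$, and group $i$ uses the $i$th input of the gate as its side input.
The size is $N^{O(1)}$.
The $\ell$ blocks $Z$ of one group have the dimensions of an $(\bar a,\chi,N^3)$-sieve, so the probability bounds of Lemma~\ref{lem:sieve} apply to them.

\spara{Proof of (a)}
Suppose that in every stage:
\begin{itemize}
\item $P$ is open for being $\A$-ready, $Q$ for being $\B$-capable, and $R_1,R_2$ for being $\A$-capable;
\item $O$ has an $\A$-ready node, and $Z$ has a node ready for at least one item.
\end{itemize}
This fails with probability at most $5K\ell/m+K/N^3\le2/N^2$.

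Consider a stage in which $X$ and $Y$ carry $\A$.
Then $\A$ crosses $P$. Every block of $Q$ thus hears $\A$, and $\B$ crosses $Q$.
So $Z$ hears both items and carries at least one.
If $Z$ carries $\A$, then so does $O$.
If $Z$ carries $\B$, then every block of $R_1$ and $R_2$ hears $\B$, so $\A$ crosses them from $Y$, and again $O$ carries $\A$.
Part (a) follows by induction on the stages.

\spara{Proof of (b)}
Let the $i$th input lack $\A$. Suppose that:
\begin{itemize}
\item in every stage, $P$ and $Q$ are shut for being $\B$-ready, $R_1$ for being $\B$-capable, and $R_2$ for being $\A$-ready;
\item some block $Z$ of group $i$ has no $\A$-capable node.
\end{itemize}
This fails with probability at most $4K\ell e^{-m}+e^{-N^3}\le e^{-N}$. The bound for $R_1$ uses $\bar b\le a$.

In the stage given by the second condition, neither $Z$ nor $Y$ carries $\A$, so $O$ does not.
It remains to show that a stage whose main input lacks $\A$ outputs no $\A$, whatever its side input carries.
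In such a stage, no node of $P$ hears $\A$. Only $\B$-ready nodes of $P$ can then adopt $\B$, so the last block of $P$ carries nothing.
The same argument now applies to $Q$, and so $Z$ carries nothing.
Items can therefore enter $R_1$ and $R_2$ only from $Y$.
Item $\B$ does not cross $R_1$. Hence no node of $R_2$ hears $\B$, and $\A$ does not cross $R_2$.
So $O$ carries nothing.
\end{proof}

\end{document}
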